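# NONLINEAR HERMITIAN EIGENPROBLEMS WITH VARIATIONAL CHARACTERIZATIONS: SHARP SMOOTHNESS THRESHOLDS FOR DEFLATION, COMPLETENESS AND EIGENVECTOR CONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of a nonlinear Hermitian eigenproblem $T(\lambda)v=0$ on an interval of positive type are orthogonal only in a scalar product that is not bilinear. We determine exactly which moduli of continuity $\omega$ of $T'$ guarantee that such problems still behave like linear ones, uniformly in the dimension. We assume a bound on $T'$ and the Virozub–Matsaev condition, a uniform version of $x^*T'(\rho(x))x>0$. The spectral projectors of intervals are uniformly bounded over this class if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. The eigenvector matrices are uniformly well conditioned if and only if $\int_0^1\omega(t)\,dt/t<\infty$. We give a hard deflation of exact eigenpairs that preserves the variational principle, and its projectors are uniformly bounded precisely under the first condition. For bounded operator functions on a separable Hilbert space, the first condition is the exact threshold for the factorization $T(\mu)=M(\mu)(\mu I-Z)$ and, when the spectrum is countable, for completeness of the eigenvectors. The second is the exact threshold for similarity of $Z$ to a selfadjoint operator and, when the spectrum is countable, for the Riesz basis property. This lowers the smoothness in the Markus–Matsaev factorization theorem by more than one derivative and disproves a completeness conjecture for selfadjoint operator functions.

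**AMS subject classifications.** 65F15, 65F35, 15A22, 47A56, 47A68.

## 1. Introduction.

On an interval of definite type, a nonlinear Hermitian eigenproblem $T(\lambda)v=0$ of order $n$ has $n$ real eigenvalues given by a min-max principle, and its eigenvectors form a basis [5, 17]. Szyld and Xue [15] built preconditioned conjugate gradient methods on these facts. They also identified a basic obstacle: the scalar product in which the eigenvectors are orthogonal is not bilinear, so the usual Gram–Schmidt step fails. They therefore give up hard deflation and keep every converged eigenvector in the Rayleigh–Ritz space. By their count, this raises the cost of computing $p$ eigenvalues from order $p^2$ to order $p^4$. Such soft deflation, also used in [14], relies on the linear independence of the eigenvectors.

Linear independence says little when $n$ is large. How far from orthogonal can the eigenvectors be, and can converged ones be removed by a well-conditioned projection?

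The infinite-dimensional version of this question is classical. For analytic $T$, Virozub and Matsaev [16] obtained a factorization $T(\mu)=M(\mu)(\mu I-Z)$ with $M(\mu)$ invertible and $Z$ similar to a selfadjoint operator. Markus and Matsaev [9, 10] extended it to functions whose *second* derivative has some additional smoothness, for instance Hölder continuity. A conjecture recorded in [7] says that smoothness is unnecessary. It concerns continuous $T$ with uniformly definite endpoint values of opposite signs, a Rayleigh functional, and a single point of limit spectrum. It asserts that the eigenvectors form a Riesz basis, or are at least complete. Positive results for particular classes appear in [6, 7].

Basis properties of nonanalytic functions are also studied in [1, 11], which we have not been able to consult. As we recall it, that line of work gives a Riesz basis *of the closed span of the eigenvectors* under a Dini-type condition on $T'$. We claim no novelty for that statement.

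In this paper, we find the exact smoothness requirements under the Virozub–Matsaev condition. There are two thresholds, both in terms of the modulus of continuity $\omega$ of the *first* derivative.

- The **square Dini condition** $\int_0^1\omega(t)^2dt/t<\infty$ governs the spectral projectors of intervals, hard deflation, the factorization and, for countable spectrum, completeness.
- The **Dini condition** $\int_0^1\omega(t)\,dt/t<\infty$ governs the conditioning of the eigenvector matrix, the similarity of $Z$ to a selfadjoint operator and, for countable spectrum, the Riesz basis property.

Each condition is necessary and sufficient for the corresponding properties to hold throughout the class with modulus $\omega$. For $\omega(t)\sim(\log 1/t)^{-\alpha}$, the thresholds are $\alpha>1/2$ and $\alpha>1$. In particular, the conjecture fails even for increasing, continuously differentiable functions.

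Section 2 describes the problem and states the main theorems. Section 3 proves the dimension-independent bounds, Section 4 constructs the hard deflation, and Section 5 treats operator functions. Section 6 shows that both thresholds are sharp, and Section 7 concludes. Two local estimates are proved in the Appendix.

## 2. Problem description and main results.

Let $J=[a,b]$ and $\ell=b-a$. The underlying space is $\mathbb C^n$ or a separable complex Hilbert space, with inner product $y^*x$. We write $T[s,t]=(T(s)-T(t))/(s-t)$ and $T[t,t]=T'(t)$. Intervals of negative type are covered by replacing $T$ with $-T$.

**Definition 2.1.** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. For $q=1,2$, set*
$$D_q(h)=\Big(\int_0^h\omega(t)^q\,\frac{dt}{t}\Big)^{1/q}.$$

Concavity gives $\omega(st)\le\max(1,s)\,\omega(t)$, and hence
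$$\omega(h)\le\Big(\sum_{k\ge0}\omega(2^{-k}h)^q\Big)^{1/q}\le 3D_q(h).\tag{2.1}$$
Note that $D_1(\ell)<\infty$ implies $D_2(\ell)<\infty$.

**Definition 2.2.** *Fix the data $J$, $\beta\ge0$, $0<\delta<L$ and $\omega$. A norm continuously differentiable function $T$ on $J$ with bounded selfadjoint values is admissible if, for all $\mu,\nu\in J$ and all $x$,*
$$-T(a)\ \text{ and }\ T(b)\ \text{ are positive definite and invertible},\tag{2.2}$$
$$x^*T'(\mu)x+\beta\,|x^*T(\mu)x|\ge\delta\|x\|^2,\tag{2.3}$$
$$\|T'(\mu)\|\le L,\qquad \|T'(\mu)-T'(\nu)\|\le\omega(|\mu-\nu|).\tag{2.4}$$

Inequality (2.3) is the Virozub–Matsaev condition. Together with (2.2), it shows that $x^*T(\mu)x=0$ has a unique root $\rho(x)$ for $x\neq0$; this is the Rayleigh functional. Conversely, by compactness, every $C^1$ matrix function with $J$ of positive type, nonsingular endpoint values and $x^*T'(\rho(x))x>0$ is admissible for some data. If $Q$ is an isometry, the compression $Q^*TQ$ is admissible with the *same* data.

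We denote by $c$ absolute constants and by $C$ constants that depend only on the data. Neither depends on the dimension or on the eigenvalue gaps.

**Lemma 2.3.** *If $T$ is admissible, then $\|T(\mu)\|\le L\ell$. There is a smooth scalar function $\phi$, with $C^{-1}\le\phi\le C$, such that $(\phi T)'\ge I$ and $\phi T$ satisfies (2.4) with $CL$ and $C\omega$.*

*Proof.* We have $-L\ell I\le T(b)-L\ell I\le T(\mu)\le T(a)+L\ell I\le L\ell I$.

Next we argue as in the S-lemma. The closure of the set of pairs $(x^*T'(\mu)x,\,x^*T(\mu)x)$, $\|x\|=1$, is compact and convex by the Toeplitz–Hausdorff theorem. By (2.3) and the minimax theorem, there is $s_\mu\in[-\beta,\beta]$ with $T'(\mu)+s_\mu T(\mu)\ge\delta I$. Choose $h>0$ with $\omega(h)+\beta Lh\le\delta/2$. Then $T'(t)+s_\mu T(t)\ge\frac\delta2I$ for $|t-\mu|\le h$.

A smooth partition of unity at scale $h$ now gives a function $s$ with $|s|\le\beta$, $|s'|\le C$ and $T'+sT\ge\frac\delta2I$ on $J$. Take $\phi(t)=\frac2\delta\exp(\beta\ell+\int_a^ts)$. Then $(\phi T)'=\phi\,(T'+sT)\ge I$. The remaining bounds follow from $t\le C\omega(t)$ on $[0,\ell]$. □

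When $T'\ge I$, put $\|x\|_t^2=x^*T'(t)x$. Consider a finite sum $x=\sum_jx_j$, where $T(\lambda_j)x_j=0$ and the $\lambda_j\in(a,b)$ are distinct. For $S\subset\mathbb R$, write $x_S=\sum_{\lambda_j\in S}x_j$; the meaning of $x_{>t}$ and $x_{\le t}$ is analogous. Symmetry gives the orthogonality relations
$$x_i^*T[\lambda_i,\lambda_j]x_j=0\qquad(i\ne j).\tag{2.5}$$

**Lemma 2.4 (Energy identities).** *If $T$ is admissible and $T'\ge I$, then for $\mu\in J$,*
$$\int_\mu^b\|x_{>t}\|_t^2\,dt=-x_{>\mu}^*T(\mu)x_{>\mu},\qquad \int_a^\mu\|x_{\le t}\|_t^2\,dt=x_{\le\mu}^*T(\mu)x_{\le\mu}.\tag{2.6}$$
*In particular,*
$$\int_a^b\|x_{>t}\|_t^2\,dt=-x^*T(a)x\le L\ell\|x\|^2.\tag{2.7}$$

*Proof.* At $t=\lambda_j$, the vector $x_{>t}$ jumps by a null vector of $T(\lambda_j)$. Hence $x_{>t}^*T(t)x_{>t}$ is continuous. It vanishes at $b$, and its derivative between eigenvalues is $\|x_{>t}\|_t^2$. The second identity is proved in the same way. □

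Now let $T$ be an admissible matrix function. By (2.7), applied to $\phi T$, its eigenspaces are independent. They span $\mathbb C^n$, since each ordered eigenvalue of the matrix $\phi(t)T(t)$ increases strictly through zero. Let $P_jx=x_j$ and $P(S)x=x_S$, and let $\mathcal V(S)$ be the range of $P(S)$. Define
$$Z=\sum_j\lambda_jP_j,\qquad M(\mu)=\sum_jT[\mu,\lambda_j]P_j,\qquad\text{so that}\qquad T(\mu)=M(\mu)(\mu I-Z).\tag{2.8}$$
The matrix $M(\mu)$ is nonsingular. Indeed, if $M(\mu)^*z=0$, then $T(\mu)z=0$. Thus $0=z^*M(\mu)z=z^*T'(\mu)z$, and $z=0$ by (2.3).

Let $V=[v_1\cdots v_p]$ consist of independent eigenvectors with eigenvalues $\nu_1,\dots,\nu_p$. Put
$$W(\mu)=M(\mu)V=\big[\,T[\mu,\nu_1]v_1\ \cdots\ T[\mu,\nu_p]v_p\,\big],\qquad \Pi(\mu)=I-V\big(W(\mu)^*V\big)^{-1}W(\mu)^*.\tag{2.9}$$
If the columns of $Q$ are an orthonormal basis of $\operatorname{range}V$, then $Q^*M(\mu)Q$ is the factor (2.8) of the compression $Q^*TQ$. It is therefore nonsingular, and the *deflation projector* $\Pi(\mu)$ is well defined.

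**Definition 2.5.** *$K(T)$ is the maximum of $\|P(S)\|$ over all intervals $S$. The number $\kappa(T)$ is the infimum of $\|X\|\|X^{-1}\|$ over all nonsingular matrices $X$ of eigenvectors.*

**Theorem 2.6 (Matrix functions).** *Fix the data. Take suprema over all admissible matrix functions of all orders, all $\mu\in J$ and all $V$.*

*(a) Each of*
$$\sup K(T),\qquad \sup\max\big(\|M(\mu)\|,\|M(\mu)^{-1}\|\big),\qquad \sup\|\Pi(\mu)\|$$
*is finite if and only if $D_2(\ell)<\infty$.*

*(b) $\sup\kappa(T)$ is finite if and only if $D_1(\ell)<\infty$.*

The *spectrum* of an operator function $T$ is the set of $\mu\in J$ at which $T(\mu)$ is not invertible. A *factorization* of $T$ is an identity $T(\mu)=M(\mu)(\mu I-Z)$ on $J$, where $Z$ is bounded with spectrum in $(a,b)$ and $M$ is norm continuous with invertible values.

**Theorem 2.7 (Operator functions).** *Fix the data and a separable infinite-dimensional Hilbert space.*

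*(a) If $D_2(\ell)<\infty$, every admissible $T$ has a factorization. If the spectrum of $T$ is countable, its eigenvectors are complete.*

*(b) If $D_1(\ell)<\infty$, then in addition $Z$ is similar to a selfadjoint operator. If the spectrum is countable, any union of orthonormal bases of the eigenspaces is a Riesz basis.*

*(c) If $D_2(\ell)=\infty$, some admissible $T$ has incomplete eigenvectors and no factorization.*

*(d) If $D_1(\ell)=\infty$, some admissible $T$ has complete eigenvectors, but no Riesz basis of eigenvectors and no factorization with $Z$ similar to a selfadjoint operator.*

*In (c) and (d), $T'\ge\delta I$. The spectrum consists of a sequence of simple eigenvalues and its limit, which is the only point where $T$ is not Fredholm.*

Replacing $T$ by $\phi T$ multiplies $M$ by $\phi$ and leaves $P(S)$, $Z$ and $\Pi$ unchanged. We may therefore assume $T'\ge I$ when proving the positive statements.

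## 3. Bounds independent of the dimension.

In this section, $T$ is an admissible matrix function with $T'\ge I$. We first treat eigenvalues in a short interval, and then join the intervals by means of (2.7).

The absolute constant $\varepsilon_0\in(0,1/3]$ is fixed in the Appendix. If $D_q(h)\le\varepsilon_0$, then $\omega(h)\le1$, so $\|x\|_s^2\le2\|x\|_t^2$ for $|s-t|\le h$. We use summation by parts in the form
$$\sum_j\Phi(\lambda_j)z_j=\Phi(s_0)z+\int_{s_0}^{s_1}\Phi'(t)\,z_{>t}\,dt,\qquad z\in\mathcal V([s_0,s_1]),\tag{3.1}$$
which holds for every scalar or matrix function $\Phi$ of class $C^1$.

### 3.1. The square Dini condition.

**Lemma 3.1.** *Let $D_2(h)\le\varepsilon_0$, and let $\Delta\subset J$ be a closed interval of length at most $h$. For $\mu\in\Delta$ and $z\in\mathcal V(\Delta)$,*

*(i) $\|z_S\|_\mu\le2\|z\|_\mu$ for every interval $S$;*

*(ii) $\|(M(\mu)-T'(\mu))z\|\le cL\,D_2(h)\|z\|$.*

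*Proof.* See the Appendix. □

**Theorem 3.2.** *If $T'\ge I$, $0<h\le\ell$ and $D_2(h)\le\varepsilon_0$, then $K(T)\le c\sqrt{L\ell/h}$.*

*Proof.* Fix $x$ and $\mu\in J$. By (2.7), there are points $s\in[\mu-h/2,\mu]\cap J$ and $t\in[\mu,\mu+h/2]\cap J$ with
$$\|x_{>s}\|_s^2,\ \ \|x_{>t}\|_t^2\le\frac{2L\ell}{h}\|x\|^2.$$
If one of the two intervals extends beyond $J$, take the corresponding endpoint of $J$. The vector $z=x_{>s}-x_{>t}$ lies in $\mathcal V([s,t])$, and $x_{>\mu}=x_{>t}+z_{>\mu}$. Lemma 3.1(i) gives
$$\|x_{>\mu}\|\le\|x_{>t}\|+2\|z\|_s\le c\sqrt{L\ell/h}\,\|x\|.$$
The projector of any interval is a difference of two such projectors. □

**Theorem 3.3.** *If $D_2(\ell)<\infty$, then $\|M(\mu)\|\le C$ and $\|M(\mu)^{-1}\|\le C$. Moreover, $M$ has a modulus of continuity that depends only on the data.*

*Proof.* Theorem 3.2 gives $K(T)\le C$. Let $0<r\le\ell$ satisfy $D_2(2r)\le\varepsilon_0$, and put $\Delta_r=[\mu-r,\mu+r]\cap J$. For $\nu\in J$ with $|\nu-\mu|\le r/2$,
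$$M(\nu)x=M(\nu)x_{\Delta_r}+T(\nu)\sum_{\lambda_j\notin\Delta_r}(\nu-\lambda_j)^{-1}x_j .$$
By Lemma 3.1(ii), the first term differs from $T'(\nu)x_{\Delta_r}$ by at most $CD_2(2r)\|x\|$. Apply (3.1) on each side of $\Delta_r$. It shows that the second term is at most $C\|x\|/r$, and that its derivative in $\nu$ is at most $C\|x\|/r^2$. Hence $\|M(\mu)\|\le C$, and
$$\|M(\mu)-M(\nu)\|\le C\big(D_2(2r)+|\mu-\nu|/r^2\big).$$
Since $r$ can be arbitrarily small, this gives the modulus of continuity.

For the inverse, let $\|z\|=1$ and $\eta=\|M(\mu)^*z\|$. By (3.1), $\|\mu I-Z\|\le C$. Since $T(\mu)=(\mu I-Z)^*M(\mu)^*$, we get $\|T(\mu)z\|\le C\eta$. The identities (2.6) then give
$$\int_a^\mu\|z_{\le t}\|_t^2dt+\int_\mu^b\|z_{>t}\|_t^2dt=\operatorname{Re}\big[(z_{\le\mu}-z_{>\mu})^*T(\mu)z\big]\le C\eta .$$
Fix $r$, depending only on the data, so that $\|(M(\mu)-T'(\mu))w\|\le\frac12\|w\|$ on $\mathcal V(\Delta_r)$. There are $s\le\mu\le t$ in $\Delta_r$ with $\|z_{\le s}\|,\|z_{>t}\|\le C\sqrt\eta$. The vector $w=z_{(s,t]}$ then satisfies $\|z-w\|\le C\sqrt\eta$, and
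$$\tfrac12\|w\|^2\le|w^*M(\mu)w|\le|z^*M(\mu)w|+C\|z-w\|\|w\|\le(\eta+C\sqrt\eta)\|w\|.$$
Thus $1\le\|w\|+\|z-w\|\le2\eta+C\sqrt\eta$, and so $\eta\ge C^{-1}$. □

With $Q$ as after (2.9), we have
$$\Pi(\mu)=I-Q\big(Q^*M(\mu)^*Q\big)^{-1}Q^*M(\mu)^*.$$
Theorem 3.3, applied to $T$ and to $Q^*TQ$, gives $\|\Pi(\mu)\|\le C$. This proves sufficiency in Theorem 2.6(a).

### 3.2. The Dini condition.

Define $\mathcal E(x)=\sum_j\|x_j\|_{\lambda_j}^2$.

**Lemma 3.4.** *Let $D_1(h)\le\varepsilon_0$, and let $s<t$ be points of $J$ with $t-s\le h$. Then*
$$\tfrac12\mathcal E(x)\le x^*T[s,t]x\le\tfrac32\mathcal E(x)\qquad\text{for all }x\in\mathcal V([s,t]).$$

*Proof.* See the Appendix. □

**Theorem 3.5.** *If $T'\ge I$, $0<h\le\ell$ and $D_1(h)\le\varepsilon_0$, then*
$$\mathcal E(x)\le\frac{cL\ell}{h}\|x\|^2,\qquad\|x\|^2\le\frac{c\,\ell}{h}\,\mathcal E(x),\qquad \kappa(T)\le\frac{c\sqrt L\,\ell}{h}.$$

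*Proof.* Divide $J$ into $N=\lceil2\ell/h\rceil$ equal cells. In the $k$th cell, choose $t_k$ at which $\|x_{>t}\|_t^2$ does not exceed its mean over the cell. Put $t_0=a$ and $t_{N+1}=b$. By (2.7),
$$\sum_{k=0}^{N+1}\|x_{>t_k}\|_{t_k}^2\le(N+1)L\|x\|^2.$$
The vectors $y_k=x_{>t_{k-1}}-x_{>t_k}$ sum to $x$, and $t_k-t_{k-1}\le h$. Lemma 3.4 therefore gives
$$\mathcal E(x)=\sum_k\mathcal E(y_k)\le4\sum_k\|y_k\|_{t_k}^2\le cNL\|x\|^2,$$
$$\|x\|^2\le(N+1)\sum_k\|y_k\|^2\le\tfrac32(N+1)\,\mathcal E(x).$$
Finally, form $X$ from $T'(\lambda_j)$-orthonormal bases of the eigenspaces. Then $\mathcal E(Xu)=\|u\|^2$, and the bound on $\kappa(T)$ follows. □

This proves sufficiency in Theorem 2.6(b).

**Remark.** Suppose that $T$ satisfies (2.2), $I\le T'\le LI$ and $\|T''\|\le L_2$. Taking $\omega(t)=L_2t$ gives the explicit bounds
$$K(T)\le c\sqrt{L(1+\ell L_2)},\qquad\kappa(T)\le c\sqrt L\,(1+\ell L_2).$$

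## 4. Hard deflation.

The scalar product of [15] is $[x,y]=y^*T[\rho(x),\rho(y)]x$. The usual Gram–Schmidt step fails for it because the step changes $\rho(x)$. The remedy is to project with $\Pi(\mu)$ and to determine $\mu$ from a single scalar equation.

Let $\mathcal U=\operatorname{range}V$ with $p<n$, and set
$$\widehat T(\mu)=T(\mu)\Pi(\mu).$$
Away from the $\nu_i$, this is the Schur complement of $T(\mu)$ with respect to $\mathcal U$. Formula (2.9) removes the apparent singularities. Characterizations of higher eigenvalues by $[\cdot,\cdot]$-orthogonality go back to Hadeler [5]. A different deflation, which enlarges the problem and does not preserve symmetry, is given in [3].

**Theorem 4.1.** *Let $T$ be an admissible matrix function, and let the columns of $V$ be exact, independent eigenvectors.*

*(i) $\widehat T(\mu)$ is Hermitian and vanishes on $\mathcal U$. Its restriction to $\mathcal U^\perp$ is of class $C^1$ and satisfies (2.2) and (2.3), with the same $\beta$ and $\delta$.*

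*(ii) The eigenvalues of this restriction are those of $T$ with $\nu_1,\dots,\nu_p$ removed, counting multiplicity. If $(\lambda,x)$ is one of its eigenpairs, then $(\lambda,\Pi(\lambda)x)$ is an eigenpair of $T$.*

*(iii) For $x\notin\mathcal U$, exactly one vector $\hat x\in x+\mathcal U$ satisfies $[\hat x,v_i]=0$ for all $i$. It is $\hat x=\Pi(\mu)x$, where $\mu$ is the unique root of $x^*\widehat T(\mu)x=0$, and $\rho(\hat x)=\mu$.*

*(iv) Suppose that $\sigma\in J$ is not an eigenvalue of $T$ and lies below all the remaining eigenvalues. Then $-T(\sigma)^{-1}$ is positive definite on $\mathcal U^\perp$, which contains every residual $\widehat T(\mu)x$.*

*Proof.* (i) We have $\Pi V=0$, $W^*\Pi=0$ and $T(\mu)V=W(\mu)\operatorname{diag}(\mu-\nu_i)$. Hence $V^*T(\mu)\Pi(\mu)=0$. For every $\nu$, the matrix $\Pi(\nu)^*$ is the identity on $\mathcal U^\perp$, so
$$\widehat T(\mu)=\Pi(\nu)^*T(\mu)\Pi(\mu).$$
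Taking $\nu=\mu$ shows that $\widehat T(\mu)$ is Hermitian. Interchanging $\mu$ and $\nu$ and taking adjoints gives
$$\widehat T(\mu)-\widehat T(\nu)=\Pi(\nu)^*\big(T(\mu)-T(\nu)\big)\Pi(\mu).$$
Since $\Pi$ is continuous, $\widehat T'=\Pi^*T'\Pi$. Conditions (2.2) and (2.3) follow because $\|\Pi(\mu)x\|\ge\|x\|$ for $x\perp\mathcal U$.

(ii) The map $\Pi(\mu)$ is a bijection from $\mathcal U^\perp$ onto $\operatorname{null}W(\mu)^*$. It therefore identifies the null space of the restriction with $\operatorname{null}T(\mu)\cap\operatorname{null}W(\mu)^*$. For $y\in\operatorname{null}T(\mu)$, the condition $v_i^*T[\mu,\nu_i]y=0$ is automatic if $\nu_i\ne\mu$. The conditions with $\nu_i=\mu$ are independent, since $T'(\mu)$ is positive definite on $\operatorname{null}T(\mu)$.

(iii) Let $\hat x\in x+\mathcal U$ and $\mu=\rho(\hat x)$. The orthogonality conditions say that $W(\mu)^*\hat x=0$, that is, $\hat x=\Pi(\mu)x$. Moreover, $\rho(\Pi(\mu)x)=\mu$ is equivalent to $x^*\widehat T(\mu)x=0$. This equation has a unique root by (i).

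(iv) By (i) and (ii), $\widehat T(\sigma)$ is negative definite on $\mathcal U^\perp$. Each nonzero $r\in\mathcal U^\perp$ has the form $r=T(\sigma)\Pi(\sigma)x$ with $x\in\mathcal U^\perp$. Then
$$r^*T(\sigma)^{-1}r=r^*\Pi(\sigma)x=r^*x=x^*\widehat T(\sigma)x<0.\qquad\square$$

Thus the lowest remaining eigenvalue is the minimum of the Rayleigh functional of $\widehat T$, and the converged vectors need not enter the Rayleigh–Ritz space. Part (iv) proves, for the exact shifted preconditioner, a form of the effective positive definiteness conjectured in [15, Section 4.3]; the notion is due to [2].

**Remark.** Let $T=\sum_{k=1}^df_kA_k$ with scalar functions $f_k$. Store $V=QR$, $A_kV$ and $Q^*A_kV$. Applying $\Pi(\mu)$ then takes $\mathcal O(dnp)$ operations and one linear solve with the matrix $Q^*M(\mu)^*Q$. A product with this matrix or its adjoint costs $\mathcal O(dp^2)$.

Under the square Dini condition, its condition number is at most $C$. In exact arithmetic, CG on the normal equations therefore reaches relative accuracy $\tau$ in $C\log(2/\tau)$ steps. Up to this logarithm and constants depending on $d$ and the data, the cost is that of linear hard deflation.

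## 5. Operator functions.

We prove Theorem 2.7(a) and (b), assuming $T'\ge I$. Let $Q_n$ be finite-rank orthogonal projectors increasing to $I$, and let $T_n$ be the compression of $T$ to $\operatorname{range}Q_n$. Denote its factors (2.8) by $M_n$ and $Z_n$.

For a given $x$, put $f_n(t)=(Q_nx)_{>t}$, where the eigenvector expansion is that of $T_n$. The next lemma needs no Dini condition. Its proof uses the mollifier argument of Friedrichs [4].

**Lemma 5.1.** *The functions $f_n$ converge in $L^2(J)$ to the unique $f\in L^2(J)$ satisfying*
$$T(t)f(t)=-\int_t^bT'(s)f(s)\,ds\quad\text{a.e.},\qquad T(a)x=-\int_a^bT'(s)f(s)\,ds.\tag{5.1}$$
*Consequently, $Z_nQ_n$ converges strongly to a bounded operator $Z$.*

*Proof.* The function $T_nf_n$ is continuous, so $f_n$ satisfies (5.1) with $T_n$ and $Q_nx$ in place of $T$ and $x$. By (2.7), the sequence is bounded in $L^2$, and every weak limit point satisfies (5.1). We claim that every solution of (5.1) obeys
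$$\int_a^b\|f(t)\|_t^2\,dt=-x^*T(a)x.\tag{5.2}$$

Extend $T$ to $\mathbb R$ with constant derivative on each side of $J$. Extend $f$ by $x$ on the left and by $0$ on the right. Then $(Tf)'=T'f$ in the sense of distributions. Let $\eta_\epsilon$ be a standard mollifier and $f_\epsilon=\eta_\epsilon*f$. We have
$$T(t)f_\epsilon'(t)=\int\eta_\epsilon'(u)\big(T(t)-T(t-u)\big)f(t-u)\,du+\big(\eta_\epsilon*(T'f)\big)(t).$$
Here $T(t)-T(t-u)=uT'(t-u)+\mathcal O(|u|\,\omega(|u|))$. The kernels $u\eta_\epsilon'(u)$ have integral $-1$, bounded $L^1$ norms and shrinking supports. Hence $Tf_\epsilon'\to-T'f+T'f=0$ locally in $L^2$. Integrating the derivative of $f_\epsilon^*Tf_\epsilon$ over $[a-1,b+1]$ and letting $\epsilon\to0$ proves (5.2).

Applied to the difference of two solutions, (5.2) gives uniqueness. Thus $f_n\to f$ weakly. By (2.7) and (5.2), the weighted $L^2$ norms converge as well, so the convergence is strong. Finally, (3.1) gives $Z_nQ_nx=aQ_nx+\int_a^bf_n$, and the right side converges. □

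*Proof of Theorem 2.7(a).* The operators $M_n(\mu)Q_n$ and $M_n(\mu)^{-1}Q_n$ are uniformly bounded and equicontinuous in $\mu$, by Theorem 3.3. Along a subsequence they converge weakly, for every $\mu$, to norm continuous functions $M(\mu)$ and $N(\mu)$. Since $Z_nQ_n$ and $Q_nT(\mu)Q_n$ converge strongly, we obtain
$$T(\mu)=M(\mu)(\mu I-Z),\qquad N(\mu)T(\mu)=\mu I-Z.\tag{5.3}$$

By (3.1), Theorem 3.2 and strong convergence, every polynomial $g$ satisfies
$$\|g(Z)\|\le C\Big(|g(a)|+\int_a^b|g'|\Big).\tag{5.4}$$
Applying this to the powers of $g$ gives $|g|\le\max_J|g|$ on the spectrum of $Z$. That spectrum therefore lies in $J$.

For distinct $\mu,\nu\in J$, there is a real polynomial $g$ with $g(\mu)=1$, $g(\nu)=0$ and $|g(a)|+\int_a^b|g'|\le3$. By (5.4), unit eigenvectors of $Z$ for distinct eigenvalues are thus at distance at least $C^{-1}$. The same holds for $Z^*$. By separability, both operators have only countably many eigenvalues.

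For every other $\mu\in J$, the operator $\mu I-Z$ is injective with dense range. By (5.3), the selfadjoint operator $T(\mu)$ is injective, so it also has dense range. Now (5.3) gives $N(\mu)M(\mu)=M(\mu)N(\mu)=I$, and continuity extends this to all of $J$. By (2.2), the endpoints are not in the spectrum of $Z$. This proves the factorization.

Suppose next that the spectrum of $T$ is countable, and let $y$ be orthogonal to all eigenvectors. Fix $x$ and let $f$ solve (5.1). Theorem 3.2 gives $\|f(t)\|\le C\|x\|$ almost everywhere.

On any interval where $T$ is invertible, (5.1) shows that $f$ has a $C^1$ representative with $Tf'=0$. Hence $f$ is locally constant off the spectrum. It equals $x$ near $a$ and $0$ near $b$.

Let $\mu$ be a spectral point, and let $s_k,t_k\to\mu$ from outside the spectrum. The vectors $w_k=f(s_k)-f(t_k)$ are bounded, and $T(\mu)w_k\to0$ by (5.1). All their weak limit points lie in $\operatorname{null}T(\mu)$, so $y^*w_k\to0$. Therefore $y^*f$ extends to a continuous function on $J$. Its range is countable, so it is constant, and $y^*x=0$. As $x$ was arbitrary, $y=0$. □

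*Proof of Theorem 2.7(b).* Theorem 3.5 gives $\|e^{\mathrm i\xi Z_n}\|\le C$ for real $\xi$, and so $\|e^{\mathrm i\xi Z}\|\le C$. A uniformly bounded one-parameter group on a Hilbert space is similar to a unitary group [13]. Hence $Z$ is similar to a selfadjoint operator.

Given finitely many eigenvectors $x_j$ for distinct eigenvalues, apply Theorem 3.5 to the compression of $T$ to their span. It gives
$$C^{-1}\sum_j\|x_j\|^2\le\Big\|\sum_jx_j\Big\|^2\le C\sum_j\|x_j\|^2.$$
Together with completeness, this is the Riesz basis property. □

## 6. Sharpness of the thresholds.

After translating $J$ and multiplying $T$ by a constant, we may assume that $0\in(a,b)$ and $\delta<1<L$. Fix a smooth function $g$, supported in $(-1,1)$, with $0\le g\le1$ and $g=1$ on $[-\frac12,\frac12]$. Put
$$r_k=10^{-k},\qquad\epsilon_k=\gamma\,\omega(r_k),\qquad k\ge m,$$
where $\gamma>0$ is small and $m$ is large. Then $\sum\epsilon_k^q=\infty$ exactly when $D_q(\ell)=\infty$.

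In both constructions, $\|T(t)-tI\|\le2r_m$ and $T'=I+\sum_kE_k$. The $E_k$ have disjoint supports and satisfy $\|E_k\|\le c\epsilon_k$ and $\|E_k'\|\le c\epsilon_k/r_k$. By concavity,
$$\|E_k(s)-E_k(t)\|\le c\epsilon_k\min\big(2,|s-t|/r_k\big)\le2c\gamma\,\omega(|s-t|).$$
At most two indices $k$ contribute for given $s$ and $t$. Thus, for suitable $\gamma$ and $m$, the function $T$ is admissible, $T'\ge\delta I$, and $\|T'-I\|\le c\epsilon_m$.

### 6.1. Failure of the square Dini condition.

Assume that $\sum\epsilon_k^2=\infty$. The eigenvectors will form a triangular matrix, in the spirit of Kahan's example [8].

Index the coordinates by $m\le k\le N$, where $N$ may be infinite. Let $\lambda_k=-r_k$ and $A=\operatorname{diag}(\lambda_k)$. For a vector $y$, let $y^{(k)}$ be obtained by setting the entries of index at most $k$ to zero. Choose the unit vector $y$ with nonnegative entries for which
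$$\|y^{(k)}\|^2=\prod_{j=m}^k(1+\epsilon_j^2)^{-1}\qquad(k<N).$$
This is possible for $N=\infty$ because the product tends to zero. We have $y_k=\epsilon_k\|y^{(k)}\|$, so the vectors
$$v_k=e_k-\epsilon_k\,y^{(k)}/\|y^{(k)}\|\qquad(k<N)$$
are all orthogonal to $y$.

Since $\|(A-\lambda_kI)v_k\|\le\epsilon_kr_k$ and $\|v_k\|\ge1$, there is a real symmetric $B_k$ of rank at most two with
$$B_kv_k=(A-\lambda_kI)v_k,\qquad\|B_k\|\le\epsilon_kr_k.$$
One can take a multiple of a reflection in a plane containing $v_k$ and $(A-\lambda_kI)v_k$. Define
$$T(t)=tI-A+\sum_{k<N}g\Big(\frac{2(t-\lambda_k)}{r_k}\Big)B_k.$$
The $k$th bump is supported in $(-\frac32r_k,-\frac12r_k)$, and $T(\lambda_k)v_k=0$.

*Finite $N$.* The last eigenpair is $(\lambda_N,e_N)$, and the other eigenvectors span $y^\perp$. Hence
$$P(\{\lambda_N\})=\frac{e_Ny^*}{y_N},\qquad\|P(\{\lambda_N\})\|=\prod_{k=m}^{N-1}(1+\epsilon_k^2)^{1/2}\longrightarrow\infty\quad(N\to\infty).\tag{6.1}$$
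If $V$ consists of all eigenvectors except the highest, then (2.5) shows that $\Pi(\lambda_N)$ is this same projector. Also, (2.5) and $T'(\lambda_N)=I$ give $e_N^*M(\lambda_N)=y^*/y_N$. All three suprema in Theorem 2.6(a) are therefore infinite.

*Infinite $N$.* The operator $T(t)-tI$ is compact, so $T(t)$ is Fredholm exactly when $t\ne0$. Outside the bumps, $T(t)=tI-A$ is injective. A unit eigenvector $x$ whose eigenvalue $t$ lies in the $k$th bump satisfies
$$0.4\,r_k\operatorname{dist}(x,\mathbb Ce_k)\le\|(tI-A)x\|\le\epsilon_kr_k.$$
By (2.5), unit eigenvectors for distinct eigenvalues have inner product at most $c\epsilon_m$ in modulus. For large $m$, it follows that $\lambda_k$ is the only eigenvalue in the $k$th bump and that it is simple. All eigenvectors are thus orthogonal to $y$, and they are not complete.

Suppose that $T$ had a factorization. Then $Zv_k=\lambda_kv_k$, and $T(0)=-A$ gives $M(0)v_k=Av_k/\lambda_k$. The matrix with columns $Av_k/\lambda_k$ is unit lower triangular, and its $(j,k)$ entry has modulus at most $\epsilon_m10^{k-j}$ for $j>k$. It is therefore invertible. Since $M(0)$ is invertible, the $v_k$ would be complete, a contradiction.

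This proves Theorem 2.7(c) and disproves the conjecture recorded in [7].

**Remark.** Taking $\epsilon_k$ constant in the finite construction gives $C^\infty$ functions of order $n$ with $\|T'-I\|\le\eta$ and $K(T)\ge(1+c\eta^2)^{(n-1)/2}$, for any small $\eta>0$. The highest eigenvector is then exponentially close to the span of the others. Thus the variational principle alone does not keep the basis used in soft deflation well conditioned.

### 6.2. Failure of the Dini condition.

Assume that $\sum\epsilon_k=\infty$. We use a tensor product of copies of $\mathbb C^2$ indexed by $m\le k\le N$, with $N$ finite. The eigenvalues will approximate a Cantor set. For signs $\sigma_k=\pm1$, let
$$\lambda_\sigma=\sum_{k=m}^N\sigma_kr_k,\qquad g_k(t)=\sum_{\sigma_m,\dots,\sigma_k=\pm1}\sigma_k\;g\Big(\frac{t-\sum_{j=m}^k\sigma_jr_j}{r_k}\Big).$$
The centers of the bumps in $g_k$ are at least $2r_k$ apart, so these bumps do not overlap. Each $\lambda_\sigma$ lies within $r_k/9$ of its own center, so $g_k(\lambda_\sigma)=\sigma_k$.

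For $j>k$, the support of $g_j$ lies within $r_k/9+r_k/10<r_k/2$ of the centers of $g_k$. There $g_k$ is locally constant. Hence the derivatives $g_k'$ have disjoint supports.

Write $\epsilon_k=\sin2\theta_k$ with $\theta_k$ small, and set
$$H_k(t)=\begin{bmatrix}\cos2\theta_k&g_k(t)\sin2\theta_k\\ g_k(t)\sin2\theta_k&-\cos2\theta_k\end{bmatrix},\qquad u_k^{+}=\begin{bmatrix}\cos\theta_k\\ \sin\theta_k\end{bmatrix},\qquad u_k^{-}=\begin{bmatrix}\sin\theta_k\\ \cos\theta_k\end{bmatrix}.$$
Then $H_k(\lambda_\sigma)u_k^{\sigma_k}=\sigma_ku_k^{\sigma_k}$ and $(u_k^+)^*u_k^-=\epsilon_k$. Define the Kronecker sum
$$T(t)=tI-\sum_{k=m}^Nr_k\;I\otimes\cdots\otimes H_k(t)\otimes\cdots\otimes I .$$
Its eigenvalues are the simple eigenvalues $\lambda_\sigma$, with eigenvectors $v_\sigma=\bigotimes_ku_k^{\sigma_k}$.

Let $R_ku_k^\pm=\pm u_k^\pm$ and $R=\bigotimes_kR_k$. The operator $R$ only changes the signs of some eigenvectors, so $\|R\|\le\kappa(T)$. On the other hand,
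$$\|R_k\|\ge\frac{\|u_k^++u_k^-\|}{\|u_k^+-u_k^-\|}=\Big(\frac{1+\epsilon_k}{1-\epsilon_k}\Big)^{1/2}\ge e^{\epsilon_k}.$$
Therefore
$$\kappa(T)\ge\|R\|\ge\exp\sum_{k=m}^N\epsilon_k\longrightarrow\infty\quad(N\to\infty).\tag{6.2}$$
This completes the proof of Theorem 2.6.

For Theorem 2.7(d), choose disjoint index ranges $[m_i,N_i]$ on which $\sum\epsilon_k\ge i$, and take the orthogonal sum of the corresponding functions. It is admissible, and $T(t)-tI$ is compact. Its eigenvalues are simple and tend to zero, and its eigenvectors are complete.

By (6.2), the sign changes of these eigenvectors are not uniformly bounded. Hence no scaling makes them a Riesz basis. In any factorization, they are eigenvectors of $Z$ for distinct eigenvalues. If $Z$ were similar to a selfadjoint operator, they would be orthogonal in an equivalent inner product, and the sign changes would be uniformly bounded. This completes the proof of Theorem 2.7. □

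## 7. Conclusion.

Under the Virozub–Matsaev condition, two integrals of the modulus of continuity of $T'$ decide how much of the linear Hermitian theory survives uniformly in the dimension. The square Dini condition is exactly what is needed for bounded deflation projectors, for the factorization and, with countable spectrum, for completeness. The Dini condition is exactly what is needed for well-conditioned eigenvector bases. Hard deflation is possible although the natural scalar product is not bilinear.

The thresholds concern whole classes, and an individual function may behave well without meeting them. We have not analyzed the deflation of inexact eigenpairs or the effect of rounding errors.

## Appendix

### 1. Proof of Lemma 3.1.

*Proof.* Let $G$ be the value of $T'$ at the given point of $\Delta$, and replace $T$ by $G^{-1/2}TG^{-1/2}$. Since $G\ge I$, the modulus $\omega$ is still valid. The norm in (i) becomes the Euclidean norm, and $\|T'(t)-I\|\le\omega(h)$ on $\Delta$. Put $\varepsilon=D_2(h)$, so that $\omega(h)\le3\varepsilon$.

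Call a set $\Sigma$ of eigenvalues in $\Delta$ *good* if
$$|z_{>t}^*z_{\le t}|\le\tfrac14\|z_{>t}\|\|z_{\le t}\|\qquad\text{for all }z\in\mathcal V(\Sigma)\text{ and all }t.$$
For such $z$, both $\|z_{>t}\|$ and $\|z_{\le t}\|$ are at most $(16/15)^{1/2}\|z\|$. Hence
$$\|z_S\|\le2\|z\|\quad\text{for every interval }S.\tag{A.1}$$
We shall show that the set of all eigenvalues in $\Delta$ is good.

Steps 1 and 2 hold for an arbitrary base point in $\Delta$, which we translate to $0$. Put
$$B=T'(0),\qquad F(t)=T(t)-T(0)-tB.$$
Then $F(0)=0$ and $\|F'(t)\|\le\omega(|t|)$. All intervals below are understood to be intersected with $\Delta$.

*Step 1: separated intervals.* Suppose that each of $u$ and $w$ lies in $\mathcal V(\Sigma)$ for some good set $\Sigma$. Suppose also that their eigenvalues lie in two subintervals of $[-r,r]$ at distance at least $r/4$. We claim that
$$|w^*Bu|\le c\,\omega(r)\|w\|\|u\|.\tag{A.2}$$
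Let $\Phi(s,t)=F[s,t]$. By (2.5), $w^*Bu=-\sum_{i,j}w_i^*\Phi(\lambda_i,\lambda_j)u_j$. On the product of the two intervals, $\|\Phi\|\le\omega(r)$, and
$$\partial_s\Phi=\frac{F'(s)-\Phi}{s-t},\qquad\partial_t\Phi=\frac{\Phi-F'(t)}{s-t},\qquad\partial_s\partial_t\Phi=\frac{\partial_s\Phi-\partial_t\Phi}{s-t}.$$
These derivatives are bounded by $8\omega(r)/r$, $8\omega(r)/r$ and $64\omega(r)/r^2$, respectively. Apply (3.1) in both variables and use (A.1). This gives (A.2).

*Step 2: a square function.* Let $y\in\mathcal V(\Sigma)$, where $\Sigma\subset(0,h]$ is good. Set
$$h_k=2^{-k}h,\qquad y^k=y_{(h_{k+1},h_k]},\qquad y^{\ge k}=y_{(0,h_k]},\qquad \Gamma^2=\sum_{k\ge0}\|y^k\|^2.$$
We have
$$y^*By=\sum_k(y^k)^*By^k+2\operatorname{Re}\sum_k(y^k)^*By^{k+1}+2\operatorname{Re}\sum_k(y^k)^*By^{\ge k+2}.$$
The first term is at least $(1-3\varepsilon)\Gamma^2$. By goodness, the second is at most $2(\frac14+3\varepsilon)\Gamma^2$ in modulus. By (A.2), (A.1), the Cauchy–Schwarz inequality and (2.1), the third is at most
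$$c\sum_k\omega(h_k)\|y^k\|\|y\|\le c\,\varepsilon\,\Gamma\|y\|$$
in modulus. Thus
$$(\tfrac12-9\varepsilon)\Gamma^2\le(1+3\varepsilon)\|y\|^2+c\,\varepsilon\,\Gamma\|y\|.$$
For sufficiently small $\varepsilon_0$, we conclude that
$$\Big(\sum_k\|y^k\|^2\Big)^{1/2}\le3\|y\|.\tag{A.3}$$
The same bound holds for good sets in $[-h,0)$, with the reflected decomposition.

*Step 3: induction.* Sets with at most one element are good. Suppose that every proper subset of $\Sigma$ is good. Let $z\in\mathcal V(\Sigma)$, and suppose that $x=z_{\le t}$ and $y=z_{>t}$ are both nonzero.

Place the base point strictly between the eigenvalues occurring in $x$ and those occurring in $y$. Each of these two sets is a proper subset of $\Sigma$, so Steps 1 and 2 apply to it. Write
$$y^*Bx=\sum_k(y^k)^*Bx^{\ge k}+\sum_k(y^{\ge k+1})^*Bx^k.$$
Every term satisfies (A.2) with $r=h_k$. By (A.1), (A.3) and (2.1),
$$|y^*Bx|\le c\sum_k\omega(h_k)\big(\|y^k\|\|x\|+\|y\|\|x^k\|\big)\le c\,\varepsilon\|x\|\|y\|.$$
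Hence $|y^*x|\le(c+3)\varepsilon\|x\|\|y\|$, where $c$ does not depend on $\Sigma$. For sufficiently small $\varepsilon_0$, the set $\Sigma$ is good. This completes the induction, and (A.1) proves (i).

*Step 4: the factor.* Take $\mu$ as the base point. Then
$$(M(0)-B)z=\sum_{\lambda_j\ne0}\Psi(\lambda_j)z_j,\qquad\Psi(t)=F(t)/t,$$
where $\|\Psi(t)\|\le\omega(|t|)$ and $\|\Psi'(t)\|\le2\omega(|t|)/|t|$. By (3.1) and (A.1), the $k$th dyadic piece $z^k$ on either side of $0$ contributes at most $c\,\omega(h_k)\|z^k\|$. By (A.3) and (2.1), the total is at most $c\,\varepsilon\|z\|$. Undoing the congruence costs a factor of at most $L$, which proves (ii). □

### 2. Proof of Lemma 3.4.

We treat divided differences as Hankel forms and decompose them dyadically. This idea comes from Peller's work on operator Lipschitz functions [12].

*Proof.* Change the variable affinely so that the interval becomes $[0,\pi]$, and rescale $T$ so that the values of $T'$ are unchanged. The modulus of continuity of $T'$ is then at most $\omega(h\,\cdot)$. Let $B=T[0,\pi]\ge I$.

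The function $F(t)=T(t)-T(0)-tB$ vanishes at $0$ and $\pi$. Extend it to an odd $2\pi$-periodic function. Its derivative is continuous and has the same modulus. By (2.5),
$$\mathcal E(x)-x^*Bx=\sum_{i,j}x_i^*F[\lambda_i,\lambda_j]x_j.\tag{A.4}$$
Put
$$u(\xi)=\sum_je^{\mathrm i\xi\lambda_j}x_j,\qquad\Gamma=\sup_{\xi\in\mathbb R}u(\xi)^*Bu(\xi)<\infty.$$

First consider a matrix trigonometric polynomial $G(t)=\sum_{|m|\le N}G_me^{\mathrm imt}$. The identity
$$\frac{e^{\mathrm ims}-e^{\mathrm imt}}{s-t}=\mathrm i\int_0^me^{\mathrm i(m-\xi)s}e^{\mathrm i\xi t}\,d\xi$$
gives
$$\sum_{i,j}x_i^*G[\lambda_i,\lambda_j]x_j=\mathrm i\sum_m\int_0^mu(\xi-m)^*G_mu(\xi)\,d\xi=\mathrm i\int_{\mathbb R}\big(u_-^*\,\mathcal Gu_+-u_+^*\,\mathcal Gu_-\big).$$
Here $u_+=u\,1_{[0,N]}$, $u_-=u\,1_{[-N,0]}$ and $(\mathcal Gw)(\xi)=\sum_mG_mw(\xi+m)$. By Plancherel's theorem, $\mathcal G$ has norm $\max_t\|G(t)\|$ on $L^2(\mathbb R;\mathbb C^n)$. Therefore
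$$\Big|\sum_{i,j}x_i^*G[\lambda_i,\lambda_j]x_j\Big|\le2N\,\Gamma\max_t\|G(t)\|.\tag{A.5}$$

Next, fix an even Schwartz function $\psi$ with integral $1$ whose Fourier transform is supported in $[-1,1]$. Let $\psi_k(t)=2^k\psi(2^kt)$ and $F_k=F*\psi_k$. Then $F_k$ is a trigonometric polynomial of degree at most $2^k$. Also, $F_0=0$ because $F$ has mean zero, and $F_k\to F$ in $C^1$. Since $\psi$ is even,
$$\|F_k(t)-F(t)\|=\Big\|\int\big(F(t-s)-F(t)+sF'(t)\big)\psi_k(s)\,ds\Big\|\le c\,2^{-k}\omega(2^{-k}h).$$
Apply (A.5) to $G=F_k-F_{k-1}$ and sum over $k\ge1$. By (A.4) and (2.1),
$$|\mathcal E(x)-x^*Bx|\le cD_1(h)\,\Gamma\le\Gamma/3$$
for sufficiently small $\varepsilon_0$.

Replacing $x$ by $u(\xi)$ changes neither $\mathcal E(x)$ nor $\Gamma$. Taking the supremum over $\xi$ therefore gives $\Gamma\le\mathcal E(x)+\Gamma/3$, that is, $\Gamma\le\frac32\mathcal E(x)$. Hence $|\mathcal E(x)-x^*Bx|\le\frac12\mathcal E(x)$. □
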